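# A Short Convergence Proof for the Sequential Convexification of a Bilinear Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahimian and Mehrotra (2021) convexify a bilinear set with box-bounded variables by cycling through finitely many disjunctions in a lifted space. Their main theorem says that, for sufficiently fine disjunctions, the relaxations converge to a set lying between the convex hull of the feasible solutions and that of the $\epsilon$-feasible solutions. We prove this theorem by a short induction on a single inequality. The proof uses no extreme points, no separating hyperplanes, and no exchange of limits with convex hulls. With one further argument and slightly finer disjunctions, it also shows that both inclusions hold after an explicit finite number of rounds.

**Keywords:** Bilinear programming, Disjunctive programming, Sequential convexification, Potential function

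## 1 Introduction

This paper concerns the convexification of the bilinear set

$$\left\{(x,y)\in\mathbb R^n\times\mathbb R^m \;\middle|\; \begin{array}{l} f_\iota^\top x+g_\iota^\top y+x^\top A_\iota y+b_\iota\le 0,\quad \iota\in[p],\\ \underline x\le x\le\overline x,\quad \underline y\le y\le\overline y\end{array}\right\},\tag{1}$$

with arbitrary real data. Saxena et al. (2010) strengthen relaxations of quadratically constrained sets by disjunctions built from secants, and Fampa and Lee (2021) adapt these disjunctions to bilinear terms. Rahimian and Mehrotra (2021) apply $nm$ such disjunctions cyclically. Their main result (Theorem 3 there) is that, if the disjunctions are fine enough, the limit contains all feasible points and lies in the convex hull of the $\epsilon$-feasible points.

Their proof analyzes the limit set. It introduces a product of all the disjunctions, passes between Kuratowski and Hausdorff convergence, and uses a lemma from Rahimian and Mehrotra (2020) to exchange a limit with the convex hull of a union. It ends by separating a violating point from a convex hull. That last step is valid once the point is chosen to be extreme in the limit set.

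The shortest earlier route that we know comes from cutting-plane theory. Owen and Mehrotra (2001) prove convergence of iterated disjunctive closures for bounded mixed-integer linear sets. Averkov (2011, Theorem 3.6) extends this to closures defined by removing convex sets, and Bienstock et al. (2017, Theorem 3.3) adapt his argument to cuts obtained from a distance oracle. Averkov's theorem, applied to small balls and combined with the secant estimate, also yields the theorem of Rahimian and Mehrotra. This route again analyzes the limit set. It reduces to an extreme point, isolates that point in a small cap by the cap lemma, transfers the cap to a late iterate, and shows that the next iterate cuts the point off.

Our proof works directly on the iterates. Let $\rho$ be the squared distance from $(x,y)$ to the center of the box, and let $R$ be the radius of the box. Let $h$ be the distance to the convex hull of the $\epsilon$-feasible points, scaled to be at most one. For sufficiently fine disjunctions and a bounded initial relaxation, we show by induction that

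$$\rho+t\epsilon h\le R^2$$

holds on the relaxation obtained after $t$ rounds. Dividing by $t$ gives the theorem, together with an error bound. The inductive step uses only that an upper bound on a convex function passes from a set to its convex hull.

The ingredients have precedents. Lemma 1 is the secant estimate of Rahimian and Mehrotra (2021, Theorem 1), reproved here with an explicit constant. Making a function convex by adding a squared norm, as in Lemma 2, is standard; see, e.g., Androulakis et al. (1995). Kojima and Tunçel (2000) use squared distances to prove convergence of a different successive relaxation method, and Kojima and Takeda (2001) bound the number of iterations of that method. Our induction also resembles the classical second-moment bound on the exit time of a bounded martingale. Our contribution is the displayed invariant, which we have not seen elsewhere, and the proof it gives.

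Section 2 recalls the procedure. Section 3 proves two facts about a single bilinear equation. Section 4 proves the theorem and then a finite version of it. Section 5 discusses the scope of the argument.

**Notation and Definitions:** We write $[d]=\{1,\dots,d\}$ and $A\bullet W=\operatorname{Tr}(A^\top W)$. Norms and distances are Euclidean, and $\operatorname{dist}(z,\emptyset)=\infty$. Limits of sets are in Hausdorff distance. Thus, for decreasing closed sets $B^t$ with intersection $\bar B$, the statement $\lim_t B^t=\bar B$ means that, for each $\eta>0$ and all large $t$, every point of $B^t$ is within $\eta$ of $\bar B$. We use three textbook facts in $\mathbb R^d$: the distance to a nonempty convex set is a convex function, the convex hull of a compact set is compact, and nested nonempty compact sets have a common point.

## 2 Convexification Procedure of Rahimian and Mehrotra (2021)

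Write $z=(x,y,W)$, where $W\in\mathbb R^{n\times m}$ stands for $xy^\top$. The linear relaxation of (1) is

$$\mathcal K:=\left\{z \;\middle|\; f_\iota^\top x+g_\iota^\top y+A_\iota\bullet W+b_\iota\le0,\ \iota\in[p],\ \ \underline x\le x\le\overline x,\ \ \underline y\le y\le\overline y\right\}.$$

We assume $\mathcal K\ne\emptyset$, since otherwise there is nothing to prove. Like Rahimian and Mehrotra, we take $\mathcal K$ to be bounded. Remark 1 removes this assumption.

Fix orthonormal bases of $\mathbb R^n$ and $\mathbb R^m$, and let $(u_a,v_a)$, $a\in[nm]$, list all pairs consisting of one vector from each. Define the residuals

$$e_a(z):=u_a^\top Wv_a-(u_a^\top x)(v_a^\top y).$$

They are the coordinates of $W-xy^\top$ in the orthonormal basis $\{u_av_a^\top\}$. The feasible and $\epsilon$-feasible points therefore form the compact sets

$$\mathcal F:=\{z\in\mathcal K\mid e_a(z)=0,\ a\in[nm]\},\qquad \mathcal F^\epsilon:=\{z\in\mathcal K\mid |e_a(z)|\le\epsilon,\ a\in[nm]\}.$$

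Let $\sigma_a^\pm:=(u_a^\top x\pm v_a^\top y)/2$. Given $q\in\mathbb N$, divide the range of each of these two functions over $\mathcal K$ into $q$ closed intervals of equal length. Let $k\in[q^2]$ index the choices of an interval $[\alpha,\alpha']$ for $\sigma_a^+$ and an interval $[\beta,\beta']$ for $\sigma_a^-$. For a convex set $C\subseteq\mathcal K$, put

$$\mathcal S_{a,k}(C):=\left\{z\in C\;\middle|\;\begin{array}{l}\alpha\le\sigma_a^+\le\alpha',\quad \beta\le\sigma_a^-\le\beta',\\ u_a^\top Wv_a-(\alpha+\alpha')\sigma_a^++\alpha\alpha'+(\sigma_a^-)^2\le0,\\ -u_a^\top Wv_a-(\beta+\beta')\sigma_a^-+\beta\beta'+(\sigma_a^+)^2\le0\end{array}\right\}\tag{2}$$

and $\mathcal P_a^q(C):=\operatorname{conv}\big(\bigcup_k\mathcal S_{a,k}(C)\big)$. A round of the procedure applies each of these operators once:

$$K^0:=\mathcal K,\qquad K^{t+1}:=\mathcal P^q_{nm}\big(\cdots\mathcal P^q_1(K^t)\cdots\big).\tag{3}$$

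Each operator preserves inclusion and compactness, and $\mathcal P_a^q(C)\subseteq C$. Hence the sets $K^t$ are compact and convex, and

$$K^{t+1}\subseteq\mathcal P_a^q(K^t)\subseteq K^t\qquad\text{for all }a\in[nm].\tag{4}$$

## 3 Single-Vector Convexification

Let $(x^0,y^0)$ be the center of the box in (1), and let $R$ be half the length of its diagonal. The function

$$\rho(z):=\|x-x^0\|^2+\|y-y^0\|^2$$

satisfies $0\le\rho\le R^2$ on $\mathcal K$.

**Lemma 1.** *For all $q\in\mathbb N$, $t\ge0$, and $a\in[nm]$,*

$$\mathcal F\subseteq K^{t+1}\subseteq\operatorname{conv}\left\{z\in K^t \;\middle|\; 2|e_a(z)|\le R^2/q^2\right\}.$$

*Proof.* Since $u_a^\top Wv_a=e_a+(\sigma_a^+)^2-(\sigma_a^-)^2$, the last two constraints in (2) read

$$-(\sigma_a^--\beta)(\beta'-\sigma_a^-)\le e_a\le(\sigma_a^+-\alpha)(\alpha'-\sigma_a^+).$$

Both products are nonnegative on their intervals, and the intervals cover the ranges. So every point of $C$ with $e_a=0$ lies in some $\mathcal S_{a,k}(C)$, and no step removes a point of $\mathcal F$.

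On $\mathcal K$, each of $\sigma_a^\pm$ differs from its value at the center by at most $(\|x-x^0\|+\|y-y^0\|)/2\le R/\sqrt2$. Each interval thus has length at most $\sqrt2R/q$, and each product is at most a quarter of the squared length. Therefore $2|e_a|\le R^2/q^2$ on every $\mathcal S_{a,k}(K^t)$, and (4) gives the second inclusion. □

**Lemma 2.** *For each $a\in[nm]$, the function $\rho+2|e_a|$ is convex.*

*Proof.* It is the maximum of the two quadratic functions $\rho\pm2e_a$. Both are convex, because their quadratic parts satisfy

$$\|x\|^2+\|y\|^2\mp2(u_a^\top x)(v_a^\top y)\ge(\|x\|-\|y\|)^2\ge0.\qquad\square$$

## 4 Convergence of the Sequential Convexification Procedure

The following is Theorem 3 of Rahimian and Mehrotra (2021), with an explicit threshold for $q$.

**Theorem 1.** *Let $\epsilon>0$. For every $q\in\mathbb N$ with $q\ge R/\sqrt\epsilon$, the sets $K^t$ in (3) converge, and*

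$$\operatorname{conv}(\mathcal F)\subseteq\lim_{t\to\infty}K^t\subseteq\operatorname{conv}(\mathcal F^\epsilon).$$

The proof rests on the next inequality. The theorem needs only the case $s=0$.

**Proposition 1.** *Let $\epsilon>0$, $q\ge R/\sqrt\epsilon$, and $s\ge0$. Let $h$ be a real-valued convex function with $h\le1$ on $K^s$ and $h\le0$ on $\mathcal F^\epsilon$. Then, for all $t\ge0$,*

$$\rho+t\epsilon h\le R^2\quad\text{on }K^{s+t}.\tag{5}$$

*Proof.* For $t=0$, this is $\rho\le R^2$. Assume (5) for $t$, and let $z\in K^{s+t+1}$. If $z\in\mathcal F^\epsilon$, then $h(z)\le0$, and the claim at $z$ again follows from $\rho\le R^2$.

Otherwise, choose $a$ with $|e_a(z)|>\epsilon$, and put

$$\phi:=\rho+2|e_a|+t\epsilon h.$$

By (5), we have $\phi\le R^2+\epsilon$ at all points of $K^{s+t}$ where $2|e_a|\le\epsilon$. By Lemma 1, $z$ is a convex combination of such points, and by Lemma 2, $\phi$ is convex. So $\phi(z)\le R^2+\epsilon$. Since $h(z)\le1$ and $|e_a(z)|>\epsilon$,

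$$\rho(z)+(t+1)\epsilon h(z)=\phi(z)+\epsilon h(z)-2|e_a(z)|\le(R^2+\epsilon)+\epsilon-2\epsilon=R^2.\qquad\square$$

*Proof of Theorem 1.* Let $\bar K:=\bigcap_tK^t$. For $\eta>0$, the nested compact sets $\{z\in K^t\mid\operatorname{dist}(z,\bar K)\ge\eta\}$ have no common point, so they are eventually empty. Thus $\lim_tK^t=\bar K$. This set is convex, and it contains $\mathcal F$ by Lemma 1. This gives the first inclusion.

If $\mathcal F^\epsilon=\emptyset$, Proposition 1 with $h\equiv1$ shows that $K^t=\emptyset$ for $t>R^2/\epsilon$. Otherwise, let $D>0$ bound the diameter of $\mathcal K$, and take $h=\operatorname{dist}(\cdot,\operatorname{conv}(\mathcal F^\epsilon))/D$. Proposition 1 gives

$$\operatorname{dist}\big(z,\operatorname{conv}(\mathcal F^\epsilon)\big)\le\frac{DR^2}{t\epsilon}\qquad\text{for all }z\in K^t,\ t\ge1.\tag{6}$$

Every point of $\bar K$ is therefore at distance zero from the compact set $\operatorname{conv}(\mathcal F^\epsilon)$, and so belongs to it. □

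The proof of the main theorem is now complete. Inequality (6) also makes Corollary 1 of Rahimian and Mehrotra (2021) quantitative. That corollary places $K^t$ in any given neighborhood of $\operatorname{conv}(\mathcal F^\epsilon)$ for large $q$ and $t$. One use of the separation theorem shows that the neighborhood can be dropped.

**Corollary 1.** *Let $0<\epsilon<R^2$ and $q\ge R\sqrt{2/\epsilon}$. Then $\operatorname{conv}(\mathcal F)\subseteq K^t\subseteq\operatorname{conv}(\mathcal F^\epsilon)$ for all*

$$t\ge T:=1+\left\lceil\frac{4R^2}{\epsilon}\right\rceil\left\lceil\log_2\frac{6R^2}{\epsilon}\right\rceil.$$

*If $\epsilon\ge R^2$, the same inclusions hold for all $q\ge1$ and $t\ge1$.*

*Proof.* The first inclusion follows from Lemma 1. For every $q$, Lemmas 1 and 2 give $\rho+2|e_a|\le R^2+R^2/q^2$ on $K^1$. Hence

$$|e_a|\le R^2\quad\text{on }K^1,\qquad a\in[nm].\tag{7}$$

This settles the case $\epsilon\ge R^2$.

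Now let $\epsilon<R^2$, and suppose that $z^*\in K^T\setminus\operatorname{conv}(\mathcal F^\epsilon)$. Choose an affine function $\ell$ with $\ell\le0$ on $\mathcal F^\epsilon$ and $\ell(z^*)>0$. Scale it so that its maximum over $K^1$ is $1$, attained at $z'=(x',y',W')$. Put $\lambda:=\epsilon/(6R^2)$. For $z\in\mathcal F^{\epsilon/2}$,

$$e_a\big((1-\lambda)z+\lambda z'\big)=(1-\lambda)e_a(z)+\lambda e_a(z')+\lambda(1-\lambda)\,u_a^\top(x-x')\,v_a^\top(y-y').$$

The box has diameter $2R$, so $\|x-x'\|\,\|y-y'\|\le2R^2$. By (7), the right-hand side has absolute value at most $\epsilon/2+3\lambda R^2=\epsilon$. Thus $(1-\lambda)z+\lambda z'\in\mathcal F^\epsilon$. Evaluating $\ell$ at this point shows that $h:=(1-\lambda)\ell+\lambda$ is nonpositive on $\mathcal F^{\epsilon/2}$. Also, $h\le1$ on $K^1$.

Let $N:=\lceil4R^2/\epsilon\rceil$. Proposition 1, with $\epsilon/2$ in place of $\epsilon$, gives $h\le1/2$ on $K^{1+N}$. Applying it in turn to $2h,4h,\dots$ gives $h\le2^{-j}$ on $K^{1+jN}$ for every $j$. Hence $h\le\lambda$ on $K^T$, which contradicts $\ell(z^*)>0$. □

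**Remark 1.** The constraints defining $\mathcal K$ need not bound $W$. Theorem 1 and Corollary 1 hold in that case too. Neither the two lemmas, Proposition 1, nor (7) uses a bound on $W$. It is therefore enough to show that $K^1$ is compact. The proof of Theorem 1 then applies with $s=1$ and with $D$ bounding the diameter of $K^1\cup\mathcal F^\epsilon$, so that (6) holds for $z\in K^{t+1}$. The proof of Corollary 1 is unchanged.

The set $K^1$ is bounded by (7). To see that it is closed, let $C\subseteq\mathcal K$ be closed and convex, and fix $a$. The nonempty sets $\mathcal S_{a,k}(C)$ are closed and convex. They share a recession cone, consisting of the recession directions $(0,0,V)$ of $C$ with $u_a^\top Vv_a=0$. The convex hull of a finite union of nonempty closed convex sets with a common recession cone is closed (Rockafellar, 1970, Corollary 9.8.1). So every step in (3) preserves closedness. □

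## 5 Discussions and Future Research

The proof of Theorem 1 has a simple reading. A point that violates an equation by more than $\epsilon$ survives a round only if it is an average of points that violate that equation by at most $\epsilon/2$. By Lemma 2, the average of $\rho$ over those points exceeds its value at the original point by more than $\epsilon$. Since $\rho$ never exceeds $R^2$, such gains cannot accumulate indefinitely, and inequality (5) keeps count of them.

The margin between $\epsilon/2$ and $\epsilon$ affects only the threshold for $q$, which the original statement leaves unspecified. Our argument does use the bounded curvature of the residuals, whereas the extreme-point argument applies to general closed constraints.

The bound $T$ in Corollary 1 depends on the data only through $R^2/\epsilon$. It counts exact rounds of (3) and says nothing about the cost of computing a round. We do not know whether its order is optimal.

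## References

Androulakis, I. P., C. D. Maranas, and C. A. Floudas (1995). αBB: A global optimization method for general constrained nonconvex problems. *J. Global Optim. 7*(4), 337–363.

Averkov, G. (2011). On finite generation and infinite convergence of generalized closures from the theory of cutting planes. arXiv:1106.1526.

Bienstock, D., C. Chen, and G. Muñoz (2017). Outer-product-free sets for polynomial optimization and oracle-based cuts. arXiv:1610.04604, version dated April 28, 2017.

Fampa, M. and J. Lee (2021). Convexification of bilinear forms through non-symmetric lifting. *J. Global Optim. 80*, 287–305.

Kojima, M. and A. Takeda (2001). Complexity analysis of successive convex relaxation methods for nonconvex sets. *Math. Oper. Res. 26*(3), 519–542.

Kojima, M. and L. Tunçel (2000). Cones of matrices and successive convex relaxations of nonconvex sets. *SIAM J. Optim. 10*(3), 750–778.

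Owen, J. H. and S. Mehrotra (2001). A disjunctive cutting plane procedure for general mixed-integer linear programs. *Math. Program. 89*(3), 437–448.

Rahimian, H. and S. Mehrotra (2020). A finitely convergent disjunctive cutting plane algorithm for bilinear programming. Optimization Online, https://optimization-online.org/2020/01/7594/.

Rahimian, H. and S. Mehrotra (2021). Sequential convexification of a bilinear set. Optimization Online, https://optimization-online.org/2020/01/7595/, version dated April 15, 2021.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Saxena, A., P. Bonami, and J. Lee (2010). Convex relaxations of non-convex mixed integer quadratically constrained programs: extended formulations. *Math. Program. 124*(1–2), 383–411.
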